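# Bounded influence on regeneration blocks for atomic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** The influence function of a statistic of a Markov chain can be defined on whole regeneration blocks. For the usual estimators it is a sum along the block, and it is typically unbounded even when the summand is bounded. We ask when another estimator, consistent in the Markov model, can have bounded influence. For a positive recurrent chain with an atom and finite second block moments, we compute the least gross-error sensitivity of a stationary mean up to a universal factor. It follows that all bounded functions admit bounded influence exactly when the mean time to reach the atom is essentially bounded both forwards and backwards in time. A sensitivity equal to a large multiple of the least one is compatible with nearly full efficiency. The same quantity also governs non-infinitesimal contamination. On a countable state space, when a sufficiently small known fraction of the blocks is replaced arbitrarily, a single estimator attains the locally optimal asymptotic error up to a universal factor. No constant depends on the state space or on a mixing rate.

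## 1 Introduction

### 1.1 On the influence of one regeneration cycle

An outlying value may disturb a Markov chain until its next regeneration. For this reason Bertail and Clémençon [2, §1.7] take the regeneration block as the unit of contamination, and define influence functions on the space of blocks, which they call the torus (see also [1]). For the stationary mean $\mu(f)$, they find that a block $b=(b_1,\dots,b_l)$ has influence

$$\phi_0(b)=\alpha^{-1}\sum_{i=1}^{l}\{f(b_i)-\mu(f)\},$$

where $\alpha$ is the mean block length. Since blocks can be long, bounding $f$ does not bound $\phi_0$. Their M-estimators and U-statistics have the same feature.

If the law of a block were arbitrary, $\phi_0$ would be the only possible influence function. But the chain is also Markov inside its blocks, and this leaves room for other estimators. *When can the Markov property be used to bound the influence of a block, and how small can the bound be?*

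Let $\gamma^*$ be the least possible bound. For an atomic chain with finite second block moments, we prove that, up to a universal factor,

$$\alpha\gamma^*\asymp\operatorname*{ess\,sup}_{(x,y)}|g_-(x)+g_+(y)|+\sup_F\left(\frac{\alpha\int_F v\,d\mu}{\mathbb P(\text{a cycle visits }F)}\right)^{1/2}. \tag{1}$$

Here $g_-(x)$ and $g_+(y)$ are the expected sums of $f-\mu(f)$ over the parts of a cycle before and after a transition $(x,y)$, and $v(x)=\mathrm{Var}_x\,g_+(X_1)$. Formula (1) involves the time-reversed chain. We shall see that uniform ergodicity alone does not ensure bounded influence, and that no nontrivial tail probability of the simplest queue admits it.

Optimal bounded influence functions are classical in parametric models [8], [14], and were studied in semiparametric ones in [15]. That theory expresses $\gamma^*$ as an extremal problem over the tangent space. Our contribution is to solve this problem, up to a universal factor, for the nonparametric Markov model. The time series theories of [10] and [12], and the estimators of [11], concern other contamination schemes. The closest quantitative result we know is due to Qiao and Valiant [13]: if a fraction $\varepsilon$ of batches of $k$ independent discrete observations is corrupted, the optimal error has order $\varepsilon/\sqrt k$. Section 6 gives a counterpart for regeneration blocks, which are dependent inside and have random length.

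### 1.2 Outline

Section 2 describes the influence functions of the Markov model. Three inequalities for functions of a block are proved in Section 3. Section 4 establishes (1) and gives examples. Efficiency is considered in Section 5, and a fixed fraction of contaminated blocks in Section 6. Section 7 lists some remaining questions.

## 2 Theoretical background

### 2.1 Notation and definitions

Let $X$ be a positive Harris recurrent chain on a countably generated space $(E,\mathcal E)$, with kernel $P$, stationary law $\mu$ and accessible atom $A$. Put $\tau=\inf\{t\ge1:X_t\in A\}$ and $\alpha=\mathbb E_A\tau$. Under $\mathbb P_A$, the block $\mathcal B=(X_1,\dots,X_\tau)$ has a law $\mathcal L$ on the torus $\bigcup_{n\ge1}E^n$. Unless otherwise indicated, probabilities, expectations and norms refer to $\mathcal L$. The letter $C$ denotes universal constants, and $d_{TV}$ is total variation distance, with values in $[0,1]$.

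The following conditions of [2] are assumed throughout:

$$\mathcal H_0(2):\ \mathbb E\tau^2<\infty,\qquad \mathcal H_1(2,f):\ \mathbb E\Big(\sum_{t=1}^\tau|f(X_t)|\Big)^2<\infty .$$

We write $\bar f=f-\mu(f)$ and $U_f=\sum_{t=1}^\tau\bar f(X_t)$, so that $\phi_0=U_f/\alpha$.

As a departure state, the atom is treated as a single point. Thus $E_0=(E\setminus A)\cup\{A\}$, $X_0=A$, and the transitions of the block are $e_t=(X_{t-1},X_t)\in E_0\times E$, $1\le t\le\tau$. Let $\mathcal F_t$ be generated by the block up to time $t\wedge\tau$. For a function $h$ of a transition, set

$$S_h=\sum_{t=1}^\tau h(e_t),\qquad Ph(x)=\int h(x,y)P(x,dy).$$

By Kac's formula, $\mathbb ES_h=G(h)$, where $G(dx,dy)=\alpha\mu(dx)P(x,dy)$. Functions on $E_0$ are viewed as functions of the departure state, and sup norms of functions of transitions are essential with respect to $G$. The *capacity* of a measurable set $F$ of transitions is

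$$\operatorname{cap}F=\mathbb P(e_t\in F\text{ for some }t\le\tau).$$

For $F\subset E_0$ we put $\operatorname{cap}F=\operatorname{cap}(F\times E)$.

### 2.2 Additive functionals of the block

Let $\mathcal A$ be the space of all square-integrable variables of the form $S_h$. It contains the constants, since a block departs from $A$ exactly once. If $Ph=0$, then $S_h$ is a sum of martingale differences and $\mathbb ES_h^2=G(h^2)$.

Conversely, for $S\in\mathcal A$, the Markov property shows that the increments of $\mathbb E(S\mid\mathcal F_t)$ are a fixed function of $e_t$. Hence $S=\mathbb ES+S_k$ with $Pk=0$ and $k\in L^2(G)$. It follows that $\mathcal A$ is closed and that the $S_h$ with $h$ bounded are dense in it. Let $\pi$ be the orthogonal projection onto $\mathcal A$.

For $\xi\in L^2(\mathcal L)$, define $\hat\xi\in L^1(G)$ by

$$\mathbb E(\xi S_h)=G(\hat\xi h)\qquad\text{for all bounded }h. \tag{2}$$

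The map $\xi\mapsto\hat\xi$ is positive and $\hat1=1$. If $\xi\ge0$, then (2) extends to every $h\ge0$. Testing against bounded $h$ with $Ph=0$ gives

$$\pi\xi=\mathbb E\xi+S_{\hat\xi-P\hat\xi}. \tag{3}$$

In the two-sided stationary chain, $\hat\xi(x,y)$ is the conditional mean, given $(X_0,X_1)=(x,y)$, of $\xi$ evaluated on the block containing $X_1$. In particular, with $\ell=\sup\{t\le0:X_t\in A\}$, we have $\hat U_f(x,y)=g_-(x)+g_+(y)$, where

$$g_-(x)=\mathbb E_\mu\Big(\sum_{\ell<t\le0}\bar f(X_t)\,\Big|\,X_0=x\Big),\qquad g_+(y)=\mathbb E_\mu\Big(\sum_{t=1}^{\tau}\bar f(X_t)\,\Big|\,X_1=y\Big).$$

### 2.3 Influence functions in the Markov model

We use the standard local perturbations of a kernel (cf. [7]). Let $h$ be bounded, with $Ph=0$, and suppose that $h(x,\cdot)=0$ unless $\mathbb E_x\tau\le K$, for some finite $K$. For small $s$, put $P_s(x,dy)=(1+sh(x,y))P(x,dy)$.

The number $J$ of departures from $\{x:\mathbb E_x\tau\le K\}$ in a block has a geometric tail, by Markov's inequality and the strong Markov property. The partial products of $L_s=\prod_{t\le\tau}(1+sh(e_t))$ are dominated by $e^{|s|\|h\|_\infty J}$. Hence $\mathbb EL_s=1$, and $L_s=1+sS_h+O(s^2)$ in $L^2$. So $P_s$ is positive recurrent, with block law $\mathcal L_s=L_s\mathcal L$, and

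$$\mu_s(f)-\mu(f)=\frac{\mathbb E(U_fL_s)}{\mathbb E(\tau L_s)}=s\,\mathbb E(\phi_0S_h)+O(s^2). \tag{4}$$

These scores $S_h$ are dense among the centred elements of $\mathcal A$.

Suppose that a functional of laws on the torus returns the stationary mean at every Markov block law, and has a centred gradient $\phi\in L^2(\mathcal L)$ along these paths. Then (4) forces $\pi\phi=\phi_0$.

**Definition 1.** *An influence function for $\mu(f)$ is a solution of $\pi\phi=\phi_0$. For centred $U\in\mathcal A$, set*

$$\gamma(U)=\inf\{\|\phi\|_\infty:\pi\phi=U\}\in[0,\infty].$$

*The least gross-error sensitivity of $\mu(f)$ is $\gamma^*(P,f)=\gamma(U_f)/\alpha$.*

The Hahn–Banach theorem gives the classical dual formula (cf. [14])

$$\gamma(U)=\sup_{S\in\mathcal A\setminus\{0\}}\frac{\mathbb E(US)}{\mathbb E|S|}. \tag{5}$$

**Remark 1.** For a finite irreducible chain, every bounded solution $\phi$ comes from an actual functional. Given a block law $\mathcal Q$ near $\mathcal L$, let $\tilde P(x,\cdot)$ be the law of the first transition out of $x$, given that the block departs from $x$. Put

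$$T(\mathcal Q)=\mu_{\tilde P}(f)+\int\phi\,d(\mathcal Q-\mathcal L_{\tilde P}).$$

This functional is exact at Markov block laws. If $\mathcal L\{b\}>0$, its derivative along $(1-s)\mathcal L+s\delta_b$ is $\phi(b)$, because the two terms involving $\tilde P$ cancel by (4).

## 3 Three inequalities on the torus

### 3.1 A capacity bound

The first inequality rests on the last-exit decomposition of potential theory.

**Lemma 1.** *For $0\le\xi\in L^2(\mathcal L)$ and $a>0$, both $\operatorname{cap}\{\hat\xi>a\}$ and $\operatorname{cap}\{P\hat\xi>a\}$ are at most $\sqrt6\,a^{-3/2}\mathbb E\xi^{3/2}$. Consequently, for every real or complex $\xi\in L^2(\mathcal L)$,*

$$\Big\|\max_{1\le t\le\tau}|P\hat\xi(X_{t-1})|\Big\|_2\le7\|\xi\|_2. \tag{6}$$

*Proof.* Let $F=\{\hat\xi>a\}$. For $e\in F$, let $w(e)$ be the probability that no transition after $e$ in the block belongs to $F$. Put $w=0$ off $F$. Decomposing according to the last visit to $F$ gives

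$$\mathbb ES_w=\operatorname{cap}F,\qquad \mathbb E\Big(\sum_{t\le s\le\tau}w(e_s)\,\Big|\,\mathcal F_t\Big)\le1 .$$

Ordering the three indices in $S_w^3$ and conditioning twice yields $\mathbb ES_w^3\le6\operatorname{cap}F$. Therefore

$$a\operatorname{cap}F\le G(\hat\xi w)=\mathbb E(\xi S_w)\le\|\xi\|_{3/2}(6\operatorname{cap}F)^{1/3},$$

which is the first bound. For the second, take $F=\{P\hat\xi>a\}\times E$, and replace $w$ by $Pw$ and $\mathcal F_t$ by $\mathcal F_{t-1}$.

For (6) we may assume $\xi\ge0$. The second bound, applied to $\xi\mathbb I\{\xi>a/2\}$ at level $a/2$, shows that the maximum exceeds $a$ with probability at most $\sqrt6(2/a)^{3/2}\mathbb E(\xi^{3/2};\xi>a/2)$. Integration against $2a\,da$ bounds its second moment by $16\sqrt6\,\mathbb E\xi^2\le49\,\mathbb E\xi^2$. ∎

### 3.2 The first moment of an additive functional

For sums of independent centred variables, the Marcinkiewicz–Zygmund inequality bounds the square function in $L^1$ by the sum. This fails for martingales. For Markov chains it can be restored by adding a telescoping sum. As in Lévy's maximal inequality, we centre with conditional quantiles.

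**Lemma 2.** *Let $h$ be bounded and $S=S_h$. There is a $G$-integrable function $\psi$ on $E_0$ such that*

$$k(x,y)=h(x,y)+\mathbb I\{y\notin A\}\psi(y)-\psi(x)$$

*satisfies*

$$G(|Pk|)\le8\,\mathbb E|S|,\qquad \mathbb E\Big(\sum_{t=1}^\tau k(e_t)^2\Big)^{1/2}\le8\,\mathbb E|S| .$$

*Proof.* Define $\Psi$ on $[0,1]$ by $\Psi(0)=0$ and $\Psi'(p)=(4-16|p-\tfrac12|)_+$. Then $\Psi=0$ on $[0,\frac14]$ and $\Psi(1-p)=1-\Psi(p)$. For a law $\nu$ on $\mathbb R$, put

$$m(\nu)=\int_0^\infty\{\Psi(\nu(a,\infty))-\Psi(\nu(-\infty,-a))\}\,da .$$

This is the mean of the law with survival function $a\mapsto\Psi(\nu(a,\infty))$. Hence $m$ commutes with translations and $m(\delta_s)=s$.

Let $\psi(x)$ be the value of $m$ at the law of $S$ under $\mathbb P_x$. Then $|\psi(x)|\le4\|h\|_\infty\mathbb E_x\tau$, so $G(|\psi|)\le4\|h\|_\infty\mathbb E\tau^2$. Let $Y_t$ be the value of $m$ at the conditional law of $S$ given $\mathcal F_t$. By the Markov property,

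$$Y_t=\sum_{s\le t}h(e_s)+\psi(X_t)\mathbb I\{t<\tau\},\qquad 0\le t\le\tau .$$

Writing $\Delta$ for increments, we obtain $\Delta Y_t=k(e_t)$.

Now let $p_t$ be the conditional probability of some event given $\mathcal F_t$. Then $\mathbb E\sum_t(\Delta p_t)^2\le p_0$. Since $\Psi'$ is 16-Lipschitz, Taylor's formula gives

$$\mathbb E\sum_t\big|\mathbb E(\Delta\Psi(p_t)\mid\mathcal F_{t-1})\big|\le8p_0 .$$

Moreover, $\Psi(p_t)$ vanishes identically unless $\sup_tp_t>1/4$, an event of probability at most $4p_0$. As $\Psi$ is 4-Lipschitz, Cauchy–Schwarz gives

$$\mathbb E\Big(\sum_t(\Delta\Psi(p_t))^2\Big)^{1/2}\le4\sqrt{p_0}\sqrt{4p_0}=8p_0 .$$

Apply both bounds to the events $\{S>a\}$ and $\{S<-a\}$, and integrate over $a>0$, using Minkowski's inequality for the second. ∎

### 3.3 Multiplicative functionals

Likelihood ratios between Markov chains are products along the block. The next lemma linearizes such products, with a remainder that is uniform over all chains. We use Davis's inequality [4]: a martingale $N$ started at zero satisfies $\mathbb E\sup_t|N_t|\le C\,\mathbb E(\sum_t|\Delta N_t|^2)^{1/2}$.

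**Lemma 3.** *If $\lambda$ is a complex function of transitions and $Z=\prod_{t\le\tau}\lambda(e_t)\in L^2(\mathcal L)$, then*

$$\|Z-\pi Z\|_1\le C\|Z-1\|_2^2 .$$

*Proof.* Put $\delta=\|Z-1\|_2$, $Z_t=\mathbb E(Z\mid\mathcal F_t)$, $N_t=\mathbb E(Z-\pi Z\mid\mathcal F_t)$ and $\zeta=P\hat Z$. Then $N_0=0$ and $\|N_\infty\|_2\le\delta$.

Let $E_1=\{x:\mathbb E_x|Z|<\infty,\ \mathbb E_xZ\ne0\}$. Almost surely, $t\le\tau$ and $Z_{t-1}\ne0$ imply $X_{t-1}\in E_1$. For $x\in E_1$, set $r(x,y)=\mathbb E_x(Z\mid X_1=y)/\mathbb E_xZ$. Multiplicativity and the Markov property give

$$Z_t=Z_{t-1}r(e_t)\qquad\text{on }\{t\le\tau,\ X_{t-1}\in E_1\}.$$

If $h$ is supported by $E_1\times E$, and $h$ and $rh$ are bounded, it follows that

$$G(\hat Zh)=\mathbb E\sum_{t\le\tau}Z_th(e_t)=\mathbb E\sum_{t\le\tau}Z_{t-1}P(rh)(X_{t-1})=G(\zeta rh).$$

Thus $\hat Z=\zeta r$ on $E_1\times E$. By (3), on $\{t\le\tau,\ Z_{t-1}\neq0\}$,

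$$\Delta N_t=(Z_{t-1}-\zeta(X_{t-1}))(r(e_t)-1)=\frac{Z_{t-1}-\zeta(X_{t-1})}{Z_{t-1}}\,\Delta Z_t .$$

Let $\sigma=\inf\{t\ge0:|Z_t-1|>1/2\}$ and $M=\max_{t\le\tau}|Z_{t-1}-\zeta(X_{t-1})|$. Doob's inequality and (6), applied to $Z-1$, give $\|M\|_2\le9\delta$. For $t\le\sigma$ we have $|\Delta N_t|\le2M|\Delta Z_t|$. Davis's inequality and Cauchy–Schwarz therefore yield

$$\mathbb E|N_\sigma|\le C\|M\|_2\,\delta\le C\delta^2 .$$

Finally, $\mathbb P(\sigma<\infty)\le4\delta^2$, so $\mathbb E|N_\infty-N_\sigma|\le2\delta\|N_\infty\|_2\le2\delta^2$. ∎

## 4 The least gross-error sensitivity

### 4.1 Main result

We state the result for any centred $U\in\mathcal A$, so that it also covers the influence functions of M-estimators and U-statistics computed in [2]. Define

$$D=\hat U-P\hat U,\qquad v=P(D^2),\qquad \Lambda(U)^2=\sup_{F\subset E_0,\ \operatorname{cap}F>0}\frac{G(v\mathbb I_F)}{\operatorname{cap}F}.$$

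By (3), $U=S_D$. For $U=U_f$ we have $v(x)=\mathrm{Var}_x\,g_+(X_1)$, and the following theorem is (1).

**Theorem 1.** *Under $\mathcal H_0(2)$, every centred $U\in\mathcal A$ satisfies*

$$\max\{\|\hat U\|_\infty,\Lambda(U)\}\le\gamma(U)\le C\max\{\|\hat U\|_\infty,\Lambda(U)\}.$$

*Proof.* **Lower bound.** If $\pi\phi=U$, then $\hat\phi=\hat U$ by (2), whence $\|\hat U\|_\infty\le\|\phi\|_\infty$. For $F\subset E_0$, take $S=S_{D\mathbb I_F}$. Then $\mathbb E(US)=\mathbb ES^2=G(v\mathbb I_F)$. Since $S$ vanishes unless the block departs from $F$,

$$\mathbb E|S|\le\{G(v\mathbb I_F)\operatorname{cap}F\}^{1/2}.$$

Now (5) gives $\gamma(U)\ge\Lambda(U)$.

**Upper bound.** Suppose that $\Gamma=\max\{\|\hat U\|_\infty,\Lambda(U)\}$ is finite. Then $|D|\le2\Gamma$.

*Step 1: for every set $F$ of transitions,*

$$G(D^2\mathbb I_F)\le10\,\Gamma^2\operatorname{cap}F. \tag{7}$$

Let $H\subset E_0$ be the set of states from which the rest of the block uses a transition in $F$ with probability at least $1/2$. The strong Markov property gives $\operatorname{cap}H\le2\operatorname{cap}F$. Transitions departing from $H$ thus contribute at most $G(v\mathbb I_H)\le2\Gamma^2\operatorname{cap}F$.

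Let $J$ count the transitions of the block that lie in $F$ and depart from outside $H$. After the $j$-th of them, wait until the chain is outside $H$. From there, the probability of another transition in $F$ is below $1/2$. Hence $\mathbb P(J\ge j+1)\le\frac12\mathbb P(J\ge j)$ for $j\ge1$, and $\mathbb EJ\le2\operatorname{cap}F$. These transitions contribute at most $8\Gamma^2\operatorname{cap}F$, which proves (7).

*Step 2: for every real function $k$ of transitions, with $W=(\sum_{t\le\tau}k(e_t)^2)^{1/2}$,*

$$G(|Dk|)\le C\,\Gamma\,\mathbb EW. \tag{8}$$

We follow the level-set argument for product $H^1$–BMO duality (cf. [3]), with Lemma 1 in place of the strong maximal theorem. For $j\in\mathbb Z$, put $\xi_j=\mathbb I\{W>2^j\}$ and $F_j=\{\hat\xi_j>1/2\}$. Lemma 1 gives $\operatorname{cap}F_j\le7\,\mathbb P(W>2^j)$.

Up to $G$-null sets, the $F_j$ decrease to the empty set, and $F_j\supset\{|k|>2^j\}$. So the sets $R_j=F_j\setminus F_{j+1}$ cover $\{k\ne0\}$. On $R_j$ we have $1-\hat\xi_{j+1}\ge1/2$, and (2) yields

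$$G(k^2\mathbb I_{R_j})\le2\,\mathbb E\Big((1-\xi_{j+1})\sum_{t\le\tau}(k^2\mathbb I_{R_j})(e_t)\Big)\le2\cdot4^{j+1}\operatorname{cap}F_j .$$

By Cauchy–Schwarz and (7),

$$G(|Dk|)\le C\Gamma\sum_j2^j\operatorname{cap}F_j\le C\Gamma\sum_j2^j\,\mathbb P(W>2^j)\le C\Gamma\,\mathbb EW .$$

*Step 3: conclusion.* Let $h$ be bounded, and take $\psi$ and $k$ from Lemma 2. We first check that $G(\hat U(k-h))=0$. For bounded $\psi$, this follows from (2), because $S_{k-h}=-\psi(A)$ is constant and $\mathbb EU=0$. It extends to $G$-integrable $\psi$ by truncation, since $\hat U$ is bounded and the two marginals of $G$ agree off $A$. Therefore

$$\mathbb E(US_h)=G(\hat Uk)=G(P\hat U\cdot Pk)+G(Dk).$$

By Lemma 2 and (8), the right-hand side is at most $C\Gamma\,\mathbb E|S_h|$. Density and (5) complete the proof. ∎

The strong Markov property at the first visit to $F$ gives the convenient estimate

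$$\Lambda(U)^2\le\operatorname*{ess\,sup}_x\ \mathbb E_x\sum_{t=0}^{\tau-1}v(X_t). \tag{9}$$

Let $T_+=\operatorname{ess\,sup}_x\mathbb E_x\tau$ and $T_-=\operatorname{ess\,sup}_x\mathbb E_\mu(-\ell\mid X_0=x)$. These are the largest mean times to reach the atom forwards and backwards.

**Corollary 1.** *Under $\mathcal H_0(2)$, the following are equivalent:*

1. *$\gamma^*(P,f)<\infty$ for every bounded $f$;*
2. *$\gamma^*(P,\mathbb I_A)<\infty$;*
3. *$T_++T_-<\infty$.*

*In that case, $\gamma^*(P,f)\le C\|\bar f\|_\infty(T_++T_-)/\alpha$.*

*Proof.* Clearly 1 implies 2. For $f=\mathbb I_A$ we have $U_f=1-\tau/\alpha$, so

$$P\hat U_f(x)=1-\alpha^{-1}\{\mathbb E_\mu(-\ell\mid X_0=x)+\mathbb E_x\tau\}.$$

Thus 2 implies 3 by Theorem 1. Under 3, $|\hat U_f|\le\|\bar f\|_\infty(T_-+T_++1)$. The expectation in (9) is the $\mathbb P_x$-variance of $\sum_{t=1}^\tau\bar f(X_t)$, which is at most $\|\bar f\|_\infty^2\mathbb E_x\tau^2\le2\|\bar f\|_\infty^2T_+^2$. Theorem 1 gives the stated bound, and hence 1. ∎

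### 4.2 Some illustrative examples

**Example 1: fast mixing and long cycles.** Let $0\le f\le1$. Suppose that $\sum_{n\ge0}d_{TV}(P^n(x,\cdot),\mu)\le t_*$ for all $x$, with $t_*\ge1$, and that the chain has a reversed kernel satisfying the same bound. Write $\sigma^2(f)=\mathbb EU_f^2/\alpha=\mu(v)$ for the asymptotic variance. Then

$$\frac{\sigma(f)}{\sqrt\alpha}\le\gamma^*(P,f)\le C\,\frac{t_*+\sigma(f)\sqrt{T_+}}{\alpha}.$$

The lower bound is the choice $F=E_0$. For the upper bound, apply optional stopping to the solution of the Poisson equation for a bounded function $u$. The expected sum of $u-\mu(u)$ up to an integrable stopping time is then at most $2t_*\operatorname{osc}u$ in absolute value, in either direction of time. Hence $|g_\pm|\le2t_*$. Since $g_+=\bar f+Pg_+$, we have

$$v=Pg_+^2-g_+^2+u,\qquad u=2g_+\bar f-\bar f^2,\qquad\mu(u)=\sigma^2(f).$$

Thus (9) gives $\Lambda^2\le\sigma^2(f)T_++Ct_*^2$, as required.

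When $T_+\asymp\alpha$ and $t_*^2\lesssim\alpha\sigma^2(f)$, the sensitivity has order $\sigma(f)/\sqrt\alpha$. This is the square-root gain known for independent batches [13].

**Example 2: a uniformly ergodic chain.** On $\mathbb N$, let $x$ move to $x+1$ or to $0$ with equal probabilities, and take $A=\{0\}$. Then $T_+=2$ but $T_-=\infty$, so $\mu(A)$ has no bounded influence function.

The failure is also visible at finite distance. Conditioning the block on $\{\tau\le K\}$ gives another Markov chain with $T_+\le2$. The block laws are at distance $\varepsilon=2^{-K}$, whereas the mean lengths differ by $K\varepsilon/(1-\varepsilon)$. The values of $\mu(A)$ therefore differ by order $\varepsilon\log(1/\varepsilon)$.

**Example 3: the simple queue.** On $\mathbb N$, let $x$ move to $x+1$ with probability $p>0$ and to $(x-1)_+$ with probability $q=1-p>p$. Take $A=\{0\}$. For bounded $f$,

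$$\gamma^*(P,f)<\infty\iff\sup_x\Big|\sum_{j\le x}\bar f(j)\Big|<\infty .$$

Indeed, reversibility gives $g_-=g_+-\bar f(0)$. The Green function of the walk gives

$$g_+(x)-g_+(x-1)=q^{-1}\sum_{j\ge0}(p/q)^j\bar f(x+j),\qquad x\ge1 .$$

Hence $v$ is bounded and $\hat U_f(x,y)=2(q-p)^{-1}\sum_{j\le x}\bar f(j)+O(1)$. Both $G(\mathbb I_F)$ and $\operatorname{cap}F$ have order $(p/q)^{\min F}$, so $\Lambda(U_f)$ is finite. Theorem 1 now proves the claim.

In particular, no nonconstant bounded monotone function admits bounded influence. A centred function with finite support, such as a redescending M-estimation score, always does.

## 5 Robustness and efficiency

Among all influence functions, $\phi_0$ has the least variance, since $\pi$ is an orthogonal projection. Hampel's problem [8] asks for the least variance under a bound $c$ on the influence. The next theorem shows that the efficiency loss is at most $C\gamma^*/c$.

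**Theorem 2.** *There is a universal constant $C_1$ with the following property. Under $\mathcal H_0(2)$, if $U\in\mathcal A$ is centred and $c>C_1\gamma(U)$, then some solution of $\pi\phi=U$ satisfies*

$$\|\phi\|_\infty\le c,\qquad \mathbb E\phi^2\le\frac{\mathbb EU^2}{1-C_1\gamma(U)/c}.$$

*Proof.* By scaling, assume $c=1$. Let $\rho(s)=\sup_{|u|\le1}(us-u^2/2)$ be Huber's function. It satisfies

$$\sin^2s\le2\rho(s),\qquad |s-\sin s|+|e^{is}-1|^2\le C\rho(s).$$

Take $S\in\mathcal A$ and put $R=\mathbb E\rho(S)$. The variable $e^{iS}$ is multiplicative, so Lemma 3 gives

$$\|S-\pi\sin S\|_1\le\|S-\sin S\|_1+\|e^{iS}-\pi e^{iS}\|_1\le C_1R .$$

Both $U$ and $S-\pi\sin S$ belong to $\mathcal A$. By (5),

$$\mathbb E(US)=\mathbb E(U\sin S)+\mathbb E\{U(S-\pi\sin S)\}\le\|U\|_2\sqrt{2R}+C_1\gamma(U)R .$$

Subtracting $R$ and maximizing over $R\ge0$, we obtain

$$\sup_{S\in\mathcal A}\{\mathbb E(US)-\mathbb E\rho(S)\}\le\frac{\mathbb EU^2}{2(1-C_1\gamma(U))}.$$

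The left-hand side equals

$$\sup_{S\in\mathcal A}\ \min_{|\phi|\le1}\ \big\{\tfrac12\mathbb E\phi^2+\mathbb E((U-\phi)S)\big\}.$$

The set $\{|\phi|\le1\}$ is convex and weakly compact in $L^2$. The expression is convex and weakly lower semicontinuous in $\phi$, and continuous and affine in $S$. The minimax theorem [16] thus allows the two extrema to be exchanged. The supremum over $S$ is finite only when $\pi\phi=U$, and it then equals $\frac12\mathbb E\phi^2$. ∎

## 6 Estimation from contaminated blocks

### 6.1 A perturbation bound

An influence function describes only infinitesimal contamination. For a fixed contamination level, the relevant object is the modulus of continuity of the parameter in total variation (cf. [6], [9]). In the Markov model, the sensitivities at the two endpoints suffice to control it. Write $\kappa(P)=\mathbb E\tau^2/\alpha^2$.

**Theorem 3.** *There is a universal constant $C_2$ with the following property. Let $P$ and $P'$ have the same atom $A$, and let both satisfy $\mathcal H_0(2)$ and $\mathcal H_1(2,f)$. Put $d=d_{TV}(\mathcal L,\mathcal L')$. If both sensitivities are finite and $4d\max\{\kappa(P),\kappa(P')\}\le1$, then*

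$$|\mu(f)-\mu'(f)|\le C_2\,\{\gamma^*(P,f)+\gamma^*(P',f)\}\,d .$$

*Proof.* Let $p$ and $p'$ be jointly measurable densities of the two kernels with respect to $P+P'$. The measure $\mathcal M=\sqrt{d\mathcal L\,d\mathcal L'}$ has density

$$Z=\prod_{t\le\tau}\sqrt{p'(e_t)/p(e_t)}$$

with respect to $\mathcal L$. For $a,b\ge0$, both $\sqrt a\,|\sqrt b-\sqrt a|$ and $(\sqrt b-\sqrt a)^2$ are at most $|b-a|$. Hence $\|Z-1\|_1\le2d$ and $\|Z-1\|_2^2\le2d$. Lemma 3 gives $\|\pi Z-1\|_1\le Cd$, so by (5)

$$\Big|\int U_f\,d\mathcal M\Big|=|\mathbb E\{U_f(\pi Z-1)\}|\le C\alpha\gamma^*(P,f)\,d .$$

Let $U'_f$ be the block sum of $f-\mu'(f)$. By symmetry, $|\int U'_f\,d\mathcal M|\le C\alpha'\gamma^*(P',f)\,d$. Since $U_f-U_f'=(\mu'(f)-\mu(f))\tau$,

$$|\mu(f)-\mu'(f)|\int\tau\,d\mathcal M\le C\{\alpha\gamma^*(P,f)+\alpha'\gamma^*(P',f)\}\,d .$$

Finally, $\mathcal M\ge\mathcal L\wedge\mathcal L'$, and Cauchy–Schwarz gives $\int\tau\,d\mathcal M\ge\alpha-(d\,\mathbb E\tau^2)^{1/2}\ge\alpha/2$. Likewise, $\int\tau\,d\mathcal M\ge\alpha'/2$. ∎

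### 6.2 A minimum distance procedure

Assume now that $E$ is countable. We observe $n$ regeneration blocks, after an adversary has inspected them and replaced at most $\varepsilon n$ by arbitrary blocks. Let $\mathcal L_n$ and $\tilde{\mathcal L}_n$ be the empirical laws before and after replacement. Following Yatracos [17], define

$$d_Y(\mathcal Q,\mathcal Q')=\sup_h|\mathcal Q(S_h>0)-\mathcal Q'(S_h>0)|,$$

where $h$ ranges over all real functions of transitions.

Always $d_Y\le d_{TV}$, and equality holds between Markov block laws. To see this, take $h=\log\{(P(x,y)+s)/(P'(x,y)+s)\}$ and let $s\downarrow0$. Wherever the two block probabilities differ, the indicator of $\{S_h>0\}$ converges to that of $\{b:\mathcal L\{b\}>\mathcal L'\{b\}\}$.

**Algorithm 1** *(Robust block estimate with tolerance $\eta>0$)*

1. *Retain every chain $P'$ with atom $A$ that satisfies $\mathcal H_1(2,f)$, $\gamma^*(P',f)<\infty$, $8\eta\kappa(P')\le1$ and $d_Y(\mathcal L',\tilde{\mathcal L}_n)\le\eta$.*
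2. *For each retained chain, form the closed interval with centre $\mu'(f)$ and radius $2C_2\eta\,\gamma^*(P',f)$.*
3. *Return the midpoint $\hat\mu_n$ of the intersection of these intervals, or $0$ if no chain is retained.*

Any two retained block laws are within $2\eta$ in total variation. By Theorem 3 the intervals meet pairwise, so they have a common point. The procedure needs no prior knowledge of $\gamma^*(P,f)$.

**Corollary 2.** *Let $E$ be countable. Assume $\mathcal H_1(2,f)$, $\gamma^*(P,f)<\infty$ and $8\eta\kappa(P)\le1$. The bound*

$$|\hat\mu_n-\mu(f)|\le2C_2\,\gamma^*(P,f)\,\eta$$

*holds almost surely for all large $n$ if $\eta>\varepsilon$. If $E$ is finite, it holds with probability at least $1-\beta$ as soon as*

$$\eta\ge\varepsilon+C\sqrt{(|E|^2+\log(1/\beta))/n}.$$

*Proof.* The bound holds whenever $P$ is retained, hence whenever $\varepsilon+d_Y(\mathcal L_n,\mathcal L)\le\eta$. The torus is countable, so $d_{TV}(\mathcal L_n,\mathcal L)\to0$ almost surely. For finite $E$, the sets $\{S_h>0\}$ are half-spaces in the vector of transition counts, and their VC dimension is at most $|E|^2$. The VC inequality (see [5]) bounds $d_Y(\mathcal L_n,\mathcal L)$ by the stated square-root term with probability at least $1-\beta$. ∎

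The order $\gamma^*\varepsilon$ cannot be improved near any chain. This follows from the usual two-point argument [9], and holds on a general state space.

**Proposition 1.** *Assume $\mathcal H_0(2)$ and $\mathcal H_1(2,f)$, and let $0<\gamma<\gamma^*(P,f)$. There is a path $(P_s)$ as in §2.3 and, for all small $\varepsilon$, a value $s=O(\varepsilon)$ with the following property. For one of the chains $P$ and $P_s$, when each block is independently replaced with probability $\varepsilon$ by a draw from a suitable law, any given estimator errs by at least $\gamma\varepsilon/2$ with probability at least $1/2$. This holds for every sample size.*

*Proof.* By (5), there is $S\in\mathcal A$ with $\mathbb E(\phi_0S)>\gamma\,\mathbb E|S|$. Centring $S$ at most doubles its $L^1$ norm. By density, some score from §2.3 therefore satisfies $\mathbb E(\phi_0S_h)>\frac\gamma2\mathbb E|S_h|$.

Along its path, $d_{TV}(\mathcal L_s,\mathcal L)=\frac s2\mathbb E|S_h|+O(s^2)$ for $s>0$. Choose $s$ so that this distance equals $\varepsilon$. By (4), $\mu_s(f)-\mu(f)\ge\gamma\varepsilon$ when $\varepsilon$ is small.

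The measure $(1-\varepsilon)(\mathcal L\vee\mathcal L_s)$ has mass at most one. Completing it to a probability law gives a common $\varepsilon$-contamination of $\mathcal L$ and $\mathcal L_s$. Under that law, the estimator is always at distance at least $\gamma\varepsilon/2$ from one of the two means, and the claim follows. ∎

## 7 Concluding remarks

For an atomic chain with finite second block moments, formula (1) decides whether the influence of a block can be bounded. It also controls the efficiency cost of the bound and the effect of a fixed fraction of corrupted blocks. Several points remain for further study.

- In a smaller model, such as a parametric or reversible one, $\phi$ is an influence function exactly when $\pi\phi$ is. The least sensitivity is then the infimum of $\gamma(U)$ over the additive influence functions $U$ of that model. Theorem 1 reduces this to a problem about functions of one transition. The negative conclusions of Examples 2 and 3 concern the full Markov model.
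- The results apply to the split extension of a Harris chain with a one-step minorization, provided its exact regeneration times are observed. We have not treated the approximate blocks of [2], for which the estimate of the transition density must itself resist contamination.
- We have not sought the best universal constants, and we make no claim that Algorithm 1 is computationally efficient.
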